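\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\UBST}{\textit{UBST}}

\title{A direct proof of a Lyapunov criterion for fixed-time stability\\ with a predefined bound on the settling time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the Lyapunov criterion of Aldana-L\'opez et al., which makes a chosen constant $T_c$ an upper bound of the settling time (\UBST). Their autonomous and non-autonomous gains are handled together by one change of variables in an integral, with no comparison system and no time-scaling. When the Lyapunov inequality is an equality and the Lyapunov function is radially unbounded, the same step gives the least \UBST. It is $T_c$ for the autonomous gains. For the non-autonomous gains it is $T_c$ exactly when an explicit integral diverges, a condition omitted from the original statement. We also reprove their construction of fixed-time stable systems from asymptotically stable ones with a suitable Lyapunov function. There, solutions are required to be only continuous at the deadline, which is unavoidable.
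\end{abstract}

\section{Introduction}

A stable system is fixed-time stable if all its trajectories reach the origin within a common time \citep{Polyakov2012}. For tasks with a deadline, one wants this time to be a design parameter $T_c$. The two usual mechanisms are an autonomous vector field that is strong both near the origin and far from it, and a time-varying gain that becomes unbounded at the deadline \citep{Song2017}. See \citet{Bingol2026} for a recent survey.

\citet{Aldana2021} brought both mechanisms under one Lyapunov inequality. Their main result is Theorem~3.10 of that paper, and their Theorem~3.12 uses it to generate fixed-time stable systems.\footnote{We follow the numbering of the accepted manuscript, arXiv:1901.02782.} The proof rests on six lemmas. A time-scaling is defined by an integral equation, this equation is shown to be uniquely solvable for each class of gains, and a scalar system is solved with it. The comparison lemma then transfers the conclusion to the given system.

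Shorter arguments are known for parts of the result. For rates that depend only on the Lyapunov function $V$, the settling time is classically estimated by separating variables \citep{Moulay2008,Lu2016}. \citet{Jimenez2020} compose $V$ with a bounded increasing function and use the comparison lemma, while \citet{Xiao2024} integrate such a composition directly. Both papers concern autonomous systems. Rates of the form $k(t)V^\lambda$ appear in \citet{Haddad2008}, and the divergence of the integral of a singular gain is used, for linear and power rates, by \citet{Xu2022} and \citet{Bingol2025}. We know of no proof of the whole criterion other than the original one.

\textbf{Contributions:}
We show that the whole criterion follows from one inequality, \eqref{eq:key} below. The tool is separation of variables, which we do not claim as new: for autonomous gains and smooth data, our computation is that of \citet{Lu2016} and \citet{Xiao2024}. The simplification is to notice that both classes of gains give $a(V)\dot V\le -b(t-t_0)$ with
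\[
\int_0^{\infty}a\ \le\ \int_0^{T_c}b ,
\]
and that this suffices even when the integrals are infinite. A single argument then replaces the six lemmas, the uniqueness theorems behind them and the comparison lemma. It needs no Lipschitz or monotonicity condition on the rate. If the Lyapunov inequality is an equality and $V$ is radially unbounded, it also shows that $T_c$ is the least \UBST{} exactly when the two integrals agree. The original theorem asserts minimality without this last condition, and in that form the assertion is false (Example~\ref{ex:gap}). We prove it in every case in which it holds.

\textbf{Notation:}
$\|\cdot\|$ is the Euclidean norm and $\hat t=t-t_0$ is the elapsed time. Integrals are Lebesgue integrals and may equal $\infty$. The interval $[0,\infty]$ has its usual compact topology. We write AC for absolutely continuous and a.e.\ for almost everywhere.

\section{Preliminaries}
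\label{sec:prelim}

Fix $T_c>0$. We study the system
\begin{equation}\label{eq:sys}
\dot x=-\frac1{T_c}f(x,t),\qquad x(t_0)=x_0\in\R^n,\qquad f(0,t)=0,
\end{equation}
in which any time-varying gain is started at $t_0$. A \emph{solution} is a continuous function $x:[t_0,\infty)\to\R^n$ that satisfies \eqref{eq:sys} a.e.\ and is AC on every compact interval not containing $t_0+T_c$. This includes all Carath\'eodory solutions on $[t_0,\infty)$, and Example~\ref{ex:spiral} explains the exceptional instant. Like \citet{Aldana2021}, we assume that solutions of \eqref{eq:sys} exist on $[t_0,\infty)$. We do not assume uniqueness, and our statements apply to every solution.

\begin{definition}[Settling time]
The settling time of a solution is $T(x_0,t_0)=\inf\{s\ge0: x(t_0+s)=0\}$, with $\inf\emptyset=\infty$.
\end{definition}

\begin{definition}[Fixed-time stability]
System \eqref{eq:sys} is fixed-time stable if the origin is Lyapunov stable, no solution leaves the origin, and the settling times have a common finite upper bound. Any such bound is called an \UBST.
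\end{definition}

\subsection{Change of variables}

We use the substitution rule \citep[special case following Theorem~7.26]{Rudin1987}: if $v$ is AC and non-increasing on $[\alpha,\beta]$ and $a\ge0$ is measurable, then
\begin{equation}\label{eq:subst}
-\int_\alpha^\beta a(v(s))\,\dot v(s)\,ds=\int_{v(\beta)}^{v(\alpha)}a(z)\,dz .
\end{equation}
We apply it to $v=V\circ x$, where $x$ is an AC curve avoiding the origin and $\dot v<0$ a.e. Such a $v$ is AC and non-increasing. This is immediate if $V$ is $C^1$ away from the origin, and Appendix~\ref{app} checks it when $V$ is only differentiable there.

\section{Main Results}

\subsection{A common form for the two classes of gains}

\begin{assumption}\label{as:gain}
The function $\cH:(0,\infty)\to(0,\infty)$ is continuous, and $\Phi:(0,\infty)\to(0,\infty)$ is measurable with $\int_0^\infty\Phi=1$. Thus $\psi(\tau)=T_c\int_0^\tau\Phi$ is an increasing homeomorphism of $[0,\infty]$ onto $[0,T_c]$. For $z,s>0$, the gain $\Psi$ has one of two forms:
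\begin{itemize}
\item[\textup{(I)}] (autonomous) $\Psi(z,s)=1/(\Phi(z)\cH(z))$;
\item[\textup{(II)}] (non-autonomous) $\Psi(z,s)=1/\Phi(\psi^{-1}(s))$ for $s<T_c$ and $\Psi(z,s)=1$ for $s\ge T_c$, with $\Phi$ continuous.
\end{itemize}
\end{assumption}

In both cases the rate separates:
\begin{equation}\label{eq:sep}
\frac1{T_c}\Psi(z,s)\cH(z)=\frac{b(s)}{a(z)},\qquad z>0,\quad 0<s<T_c .
\end{equation}
The factors are listed below, where $A(z)=\int_0^z a$ and $B(s)=\int_0^s b$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & $a$ & $b$ & $B(s)$ & $A(\infty)$ & $B(T_c)$\\
\hline
(I) & $\Phi$ & $1/T_c$ & $s/T_c$ & $1$ & $1$\\
\hline
(II) & $1/\cH$ & $1/(T_c\,\Phi\circ\psi^{-1})=(\psi^{-1})'$ & $\psi^{-1}(s)$ & $\int_0^\infty dz/\cH(z)$ & $\infty$\\
\hline
\end{tabular}
\end{center}
In each row $B$ is an increasing homeomorphism of $[0,T_c]$ onto $[0,B(T_c)]$, and $A(\infty)\le B(T_c)$. We may therefore define $\Theta=B^{-1}\circ A:(0,\infty]\to(0,T_c]$. Explicitly,
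\begin{equation}\label{eq:Theta}
\Theta(z)=\psi(z)\ \text{ in case (I)},\qquad
\Theta(z)=\psi\Big(\int_0^z\frac{d\xi}{\cH(\xi)}\Big)\ \text{ in case (II)}.
\end{equation}

\subsection{Lyapunov criterion and least \UBST}

\begin{theorem}[Lyapunov criterion]\label{th:main}
Let Assumption~\ref{as:gain} hold. Let $V:\R^n\to\R$ be continuous, positive definite, and differentiable away from the origin. Suppose that every solution of \eqref{eq:sys} satisfies
\begin{equation}\label{eq:lyap}
\frac{d}{dt}V(x)\le-\frac1{T_c}\Psi(V(x),\hat t)\,\cH(V(x))
\end{equation}
for almost every $t$ with $x(t)\ne0$. Then \eqref{eq:sys} is fixed-time stable, and
\begin{equation}\label{eq:bound}
T(x_0,t_0)\le\Theta(V(x_0))\le T_c\qquad(x_0\neq0).
\end{equation}
If \eqref{eq:lyap} is an equality, then $T(x_0,t_0)=\Theta(V(x_0))$. If in addition $V$ is radially unbounded, the least \UBST{} is $\Theta(\infty)$. This number is always $T_c$ in case \textup{(I)}. In case \textup{(II)} it is $T_c$ if and only if $\int_0^\infty dz/\cH(z)=\infty$.
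\end{theorem}

\begin{proof}
The continuous function $v(s)=V(x(t_0+s))\ge0$ is non-increasing on every interval where it is positive, hence on $[0,\infty)$. So no solution leaves the origin. The origin is Lyapunov stable, since a solution with $V(x_0)<\min_{\|x\|=\varepsilon}V(x)$ never meets the sphere $\|x\|=\varepsilon$.

Let $x_0\ne0$, $T=T(x_0,t_0)$ and $\theta=\Theta(v(0))$. For $s<\min\{T,\theta\}$, inequality \eqref{eq:lyap} reads $b\le-a(v)\dot v$ by \eqref{eq:sep}. Integrating with \eqref{eq:subst},
\begin{equation}\label{eq:key}
B(s)\le\int_{v(s)}^{v(0)}a .
\end{equation}
If $v(\theta)>0$, then letting $s\uparrow\theta$ gives
\[
\int_0^{v(0)}a=B(\theta)\le\int_{v(\theta)}^{v(0)}a<\infty ,
\]
which is impossible because $a>0$ on $(0,v(\theta))$. Hence $T\le\theta$.

If \eqref{eq:lyap} is an equality, so is \eqref{eq:key}. Letting $s\uparrow T$ then gives $B(T)=A(v(0))$, that is, $T=\theta$. For radially unbounded $V$, the supremum of these times is $\Theta(\infty)$ by monotone convergence. Its value is read from \eqref{eq:Theta}.
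\end{proof}

\begin{remark}\label{rem:scope}
Assumption~\ref{as:gain} asks less than \citet{Aldana2021} do. They also require $\cH$ to be locally Lipschitz away from zero, $\Phi(0)=\infty$ in case (I), and $\Phi$ to be non-increasing or locally Lipschitz in case (II). Moreover, they reset $\Psi$ to $1$ once their scalar comparison solution, started at some $w_0\ge V(x_0)$, has settled. This happens at $\hat t=\Theta(w_0)\ge\theta$. The proof above and the next one use the form of $\Psi$ only for $\hat t<\theta$, and only its positivity afterwards, so they cover that convention too.
\end{remark}

\subsection{Generating fixed-time stable systems}

The next statement is Theorem~3.12 of \citet{Aldana2021}. Its stability claim is immediate from Theorem~\ref{th:main}. Existence and uniqueness follow by reparametrizing time, as in that paper, but here one explicit formula serves for both classes of gains.

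\begin{theorem}[Construction from an asymptotically stable system]\label{th:gen}
Let Assumption~\ref{as:gain} hold. Let $g:\R^n\to\R^n$ be continuous, and locally Lipschitz away from the origin, with $g(0)=0$ and with $dy/d\tau=-g(y)$ globally asymptotically stable. Let $V$ be continuous, positive definite, and differentiable away from the origin, with
\begin{equation}\label{eq:base}
\nabla V(y)\cdot g(y)\ge\cH(V(y))\qquad(y\ne0).
\end{equation}
Consider the system
\begin{equation}\label{eq:gen}
\dot x=-\frac1{T_c}\Psi(V(x),\hat t)\,g(x),
\end{equation}
with right-hand side zero at $x=0$, and suppose that this right-hand side is continuous in $x$. Then \eqref{eq:gen} has exactly one solution, in the sense of Section~\ref{sec:prelim}, for each $(x_0,t_0)$. The system is fixed-time stable and satisfies \eqref{eq:bound}.
\end{theorem}

\begin{proof}
Take $t_0=0$ and put $c(x)=a(V(x))\cH(V(x))>0$ for $x\ne0$. By \eqref{eq:sep}, for $x\ne0$ and $0<t<T_c$ the system reads
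\[
\dot x=-b(t)\,g(x)/c(x).
\]
Away from the origin, $g/c$ is continuous by hypothesis and $g\ne0$ by \eqref{eq:base}, so $c$ is continuous there.

\emph{Existence.} For $x_0=0$ take $x\equiv0$. Otherwise, let $y$ solve $dy/d\tau=-g(y)$, $y(0)=x_0$, on the maximal interval $[0,\tau_*)$ where $y\ne0$. It is unique, and $y(\tau)\to0$ as $\tau\uparrow\tau_*$. Put $C(\tau)=\int_0^\tau c(y)$. By \eqref{eq:base} we have $c(y)\le-a(V(y))\frac{d}{d\tau}V(y)$, so \eqref{eq:subst} gives $C(\tau_*)\le A(V(x_0))$. Hence $T_*=B^{-1}(C(\tau_*))$ is defined and is at most $\Theta(V(x_0))$. Set
\[
x(t)=y\big(C^{-1}(B(t))\big)\ \text{ for } t<T_*,\qquad x(t)=0\ \text{ for } t\ge T_* .
\]
This function is continuous. For $t\ne0,T_*$ it is $C^1$ and satisfies \eqref{eq:gen} by the chain rule. Its derivative is integrable near $0$ because $b$ is, and is bounded near $T_*$ if $T_*<T_c$. So $x$ is a solution.

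\emph{Stability.} By \eqref{eq:base}, every solution satisfies \eqref{eq:lyap}, so Theorem~\ref{th:main} applies. In particular, only the zero solution starts at the origin.

\emph{Uniqueness.} Let $\tilde x$ be any solution from $x_0\ne0$, with settling time $T\le\Theta(V(x_0))$. For $t<T$ put $\sigma(t)=\int_0^t b/c(\tilde x)$. On $(0,T)$ both $\tilde x$ and $\sigma$ are $C^1$, and $\dot\sigma>0$. So $\tilde x\circ\sigma^{-1}$ is a nonvanishing solution of $dy/d\tau=-g(y)$ from $x_0$, whence $\tilde x=y\circ\sigma$. It follows that $\frac{d}{dt}C(\sigma)=c(\tilde x)\dot\sigma=b$, that is, $C\circ\sigma=B$. Thus $\tilde x=x$ on $[0,T)$, and both vanish from $T$ on.
\end{proof}

\section{Examples}

The first example shows that the integral condition in Theorem~\ref{th:main} can fail under the original hypotheses.

\begin{example}\label{ex:gap}
In case (II) take $\Phi(\tau)=e^{-\tau}$, so that $\psi(\tau)=T_c(1-e^{-\tau})$ and $\Psi=1/(1-\hat t/T_c)$ for $\hat t<T_c$. With $n=1$ and real cube roots, let
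\[
g(x)=x^{1/3}+x^{5/3},\qquad V(x)=x^2,\qquad \cH(z)=2\big(z^{2/3}+z^{4/3}\big)\quad(z>0).
\]
System \eqref{eq:gen} satisfies \eqref{eq:lyap} with equality. With $\cH$ extended as an odd function, it meets all the hypotheses of Theorem~3.10 of \citet{Aldana2021}. Since $A(z)=\frac32\arctan z^{1/3}$,
\[
T(x_0,t_0)=T_c\Big(1-\exp\big(-\tfrac32\arctan|x_0|^{2/3}\big)\Big).
\]
The least \UBST{} is therefore $T_c(1-e^{-3\pi/4})<T_c$.
\end{example}

\begin{remark}
This gap is known in the scalar case. Items (1) and (2) of Lemma~3.9 of \citet{Aldana2021} obtain minimality when $\int dz/\cH(z)$ diverges at zero or at infinity, respectively, and the proof of item (3) exhibits a smaller bound otherwise. The restriction was not carried over to the statement of their theorem.
\end{remark}

The second example shows that Theorem~\ref{th:gen} would be false if solutions had to be AC up to the deadline.

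\begin{example}\label{ex:spiral}
In $\R^2$ let $g(y)=\|y\|^2y+Jy$, where $J$ is the rotation by $\pi/2$. Then \eqref{eq:base} holds with $V(y)=\|y\|^2$ and $\cH(z)=2z^2$. For $x_0\ne0$, the curve $y$ has speed at least $\|y(\tau)\|=(\|x_0\|^{-2}+2\tau)^{-1/2}$, so its length is infinite. With any gain of class (II), the solution of \eqref{eq:gen} runs through this whole curve in time $T_c$. It is thus continuous, but not AC, on $[t_0,t_0+T_c]$.
\end{example}

\section{Conclusions}

For both classes of gains of \citet{Aldana2021}, the Lyapunov inequality separates into a state factor and a time factor. The bound $T_c$ holds because $A(\infty)\le B(T_c)$. When the Lyapunov inequality is an equality and $V$ is radially unbounded, this bound is the least one exactly when $A(\infty)=B(T_c)$. Both facts come from the single integration \eqref{eq:key}.

\appendix
\section{Lyapunov functions that are only differentiable}
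\label{app}

The following is a standard argument of real analysis. It is not needed if $V$ is $C^1$, or locally Lipschitz, away from the origin.

\begin{proposition}
Let $x:[\alpha,\beta]\to\R^n\setminus\{0\}$ be AC, and let $V$ be differentiable on $\R^n\setminus\{0\}$. If $v=V\circ x$ satisfies $\dot v<0$ a.e., then $v$ is non-increasing and AC.
\end{proposition}

\begin{proof}
We first show that $v$ maps every null set $N\subset[\alpha,\beta]$ to a null set. Since $V$ is differentiable at each $x(t)$ and $v$ is bounded, $N$ is the union over $k\in\mathbb{N}$ of the sets
\[
N_k=\{t\in N:\ |v(s)-v(t)|\le k\|x(s)-x(t)\|\ \text{ for all } s\in[\alpha,\beta]\}.
\]
Let $U\supset N$ be open in $[\alpha,\beta]$. Each component $Q$ of $U$ that meets $N_k$ is mapped by $v$ into an interval of length at most $2k\int_Q\|\dot x\|$. So $v(N_k)$ has outer measure at most $2k\int_U\|\dot x\|$, which can be made arbitrarily small.

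Now let $N$ be the null set where $\dot v$ does not exist or is not negative. Suppose that $s<s'$ and $v(s)<v(s')$. For each $\ell\in(v(s),v(s'))$, the first time after $s$ at which $v=\ell$ lies in $N$. Then $v(N)$ contains an interval, a contradiction. Hence $v$ is non-increasing. Finally, a continuous monotone function on a compact interval that maps null sets to null sets is AC \citep[Theorem~7.18]{Rudin1987}.
\end{proof}

\end{document}
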